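\documentclass[10pt, onecolumn, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\rea{\mathbb{R}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Saturated position-only tracking for robotic arms:\\
a short stability proof, counterexamples, and a repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the saturated, position-only controller of van der Veen, Borja, and
Scherpen for fully actuated mechanical systems. Their main theorem asserts
global tracking for arbitrary gains. We show by explicit examples that it is
false as stated, because their error system omits a term. For that error system,
we prove their global uniform asymptotic stability results in full, with
exponential rates on bounded sets, from a single Lyapunov inequality. For the
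true closed loop, the same inequality gives tracking from any given bounded set,
provided the reference is slow or the gains are scaled up. If the gains are
retuned and a position-triggered start-up phase is added, it gives convergence
from every initial condition within the original input bound. The tracking
results assume a reference that is bounded together with its first two
derivatives.
\end{abstract}

\section{Introduction}

In passivity-based control of robotic arms, the closed-loop energy is the natural
Lyapunov function. When velocities are not measured, damping enters only through
the state of the controller, so the derivative of the energy is merely
semidefinite. In tracking problems the closed loop is also time-varying, and most
of the analysis is spent in passing from dissipation to convergence.

Tracking from position measurements is treated in \cite{ROS} with an observer and
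in \cite{DS} with a dynamic extension. With bounded inputs, a semi-global result
is given in \cite{LN}, and a global one that uses viscous friction in \cite{ZAS}.
For constant inertia, exponential tracking is obtained by contraction in
\cite{JBYS}. In \cite{VBS}, the saturated regulator of \cite{WBS} is combined
with a feedforward term. Propositions 1 and 2 of \cite{VBS} state that an error
system is globally uniformly asymptotically stable. Proposition 3, the main
result there, deduces global tracking for all gains.\footnote{All references to
\cite{VBS} are to the arXiv version of October 2020.}

The purpose of this note is to give a simpler proof of these results, as far as
they are true. \emph{Proposition 3 of \cite{VBS} is false as stated, so it cannot
be proved at full strength.} We prove Propositions 1 and 2 of \cite{VBS} in full,
and we obtain two corrected tracking theorems from the same estimate. The
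relation to earlier work is as follows.
\begin{itemize}
\item The proof in \cite{VBS} uses a factorization of the inertia matrix, a
boundedness lemma, second derivatives of the state, and three applications of
Barbalat's lemma. Lemma \ref{lem} replaces all of these by one differential
inequality. It invokes no stability theorem, and it gives uniformity and a rate,
which Barbalat's lemma does not.
\item Adding small cross terms to the energy is a classical device
\cite{KOD,WB}, made systematic in \cite{MN}. The closest construction we know is
\cite[Eq.~(25)]{LOR}, which has two cross terms with radius-dependent weights and
concerns a linear filter. See also \cite{CBMS} for the case of velocity damping.
We adapt this idea to the saturated dynamic extension.
\item The term omitted in \cite{VBS} is the residual dynamics familiar from PD
control with feedforward \cite{SK}. We show that it can sustain a constant
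tracking error (Proposition \ref{pro:false}). We know of no earlier correction of
\cite{VBS}.
\item Our first corrected theorem (Proposition \ref{pro:semi}) is of the same
semi-global type as \cite{LN}. The second (Proposition \ref{pro:global}) is
global and needs neither friction nor an observer, but it needs retuned gains and
a start-up phase. It combines three known ideas: time scaling of trajectories
\cite{HOL}, uniting a global and a local controller \cite{PT}, and a Nagumo-type
velocity bound \cite[Ch.~XII]{HAR}.
\end{itemize}

Section \ref{sec:prel} sets out the model and the claim under study. Section
\ref{sec:an} contains the stability and tracking proofs, and Section \ref{sec:ex}
the counterexamples. Section \ref{sec:con} closes the note.

\section{Preliminaries and problem formulation}\label{sec:prel}

This section recalls the plant and the controller of \cite{VBS}. We write
$|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Positive
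definite matrices are symmetric.

\subsection{Fully actuated mechanical systems}

The plant is the port-Hamiltonian system with energy
$\frac12p^\top M^{-1}(q)p+V(q)$ and input force $u$, where $q,p,u\in\rea^n$.
Since $p=M(q)\dot q$, it reads
\begin{equation}\label{plant}
\tau[q]+\nabla V(q)=u,\qquad
\tau[q]:=\frac{d}{dt}\big(M(q)\dot q\big)
-\frac12\frac{\partial}{\partial q}\big(\dot q^\top M(q)\dot q\big).
\end{equation}
As usual, we write
\begin{equation}\label{C}
\tau[q]=M(q)\ddot q+C(q,\dot q)\dot q,\qquad \dot M=C+C^\top,
\end{equation}
where $C$ is smooth in $q$ and linear in $\dot q$. The Christoffel symbols give
one such $C$, and any other will do.

\begin{assumption}\label{a1}
$M$ and $V$ are smooth, $M(q)$ is positive definite, and $\nabla V$ is bounded.
\end{assumption}
\begin{assumption}\label{a2}
The reference $q_d$ is smooth, and $q_d,\dot q_d,\ddot q_d$ are bounded.
\end{assumption}

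These assumptions are in force throughout. The bound on $\ddot q_d$ is implicit
in \cite{VBS}, since it amounts to boundedness of the feedforward term. It is not
used in Proposition \ref{pro:err}. No global bound on $M$ or $M^{-1}$ is needed.

\medskip\noindent
\textbf{Problem setting.} The goal is \emph{tracking}, that is, $q-q_d\to0$ and
$\dot q-\dot q_d\to0$, subject to two requirements:
\begin{itemize}
\item[\textbf{O1}] neither velocities nor momenta are measured;
\item[\textbf{O2}] each $u_i$ obeys a bound that is independent of the initial
condition.
\end{itemize}
Because $q_d$ and $\dot q_d$ are bounded, tracking also makes the momentum errors
tend to zero.

\subsection{The controller and the claim under study}

Let $\tilde q:=q-q_d$ and $z:=\tilde q+x_c$, where $x_c\in\rea^n$ is the
controller state. The controller of \cite{VBS} is
\begin{equation}\label{law}
u=\nabla V(q)+\tau[q_d]-\sigma(z),\qquad
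\dot x_c=-R_c\big(\sigma(z)+K_cx_c\big),\qquad
\sigma_i(z)=\alpha_i\tanh(\beta_iz_i).
\end{equation}
Its gains $(\alpha,\beta,K_c,R_c)$ consist of numbers $\alpha_i,\beta_i>0$ and
positive definite matrices $K_c,R_c$. It meets \textbf{O1}, and it meets
\textbf{O2} with
\begin{equation}\label{U}
|u_i|\le U_i:=\sup_q|\partial_iV(q)|+\sup_t|\tau_i[q_d](t)|+\alpha_i .
\end{equation}
The unsaturated variant has $\sigma(z)=K_Iz$ with $K_I$ positive definite. In
both cases $\sigma=\nabla\Phi$, where
\[
\Phi(z)=\sum_{i=1}^n\frac{\alpha_i}{\beta_i}\ln\cosh(\beta_iz_i)
\qquad\text{or}\qquad \Phi(z)=\tfrac12z^\top K_Iz .
\]
Each $\Phi$ is radially unbounded, vanishes with its gradient at $0$, and has a
positive definite Hessian everywhere.

Proposition 3 of \cite{VBS} asserts that \eqref{law} achieves tracking, with no
condition on the gains or on the initial state.

\section{Convergence analysis}\label{sec:an}

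We first derive the exact error system and prove a decay estimate for it. The
remaining results of this section are applications of that estimate.

\subsection{Desired dynamics and error system}

Put $v:=\dot{\tilde q}$, $\xi:=(\tilde q,v,x_c)$, and $w:=\sigma(z)+K_cx_c$. By
\eqref{plant}--\eqref{law}, the closed loop satisfies
\begin{equation}\label{err}
\dot{\tilde q}=v,\qquad M\dot v+Cv=-\sigma(z)-h,\qquad
\dot x_c=-R_cw,\qquad \dot M=C+C^\top,
\end{equation}
with $M=M(q)$, $C=C(q,\dot q)$, and the residual
\begin{equation}\label{h}
\begin{aligned}
h&=M(q)\ddot q_d+C(q,\dot q)\dot q_d-\tau[q_d]\\
&=[M(q)-M(q_d)]\ddot q_d+[C(q,\dot q_d)-C(q_d,\dot q_d)]\dot q_d+C(q,v)\dot q_d .
\end{aligned}
\end{equation}
The Lyapunov function of \cite{VBS} is the energy
\[
H:=\tfrac12v^\top Mv+\Phi(z)+\tfrac12x_c^\top K_cx_c .
\]

\begin{remark}[The omitted term]\label{rem:gap}
In \cite{VBS} one has $M^{-1}=\Psi\Psi^\top$ and $\mathtt P=\Psi^{-1}\dot q$, and
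the plant is written as $\dot{\mathtt P}=J\mathtt P+\Psi^\top(u-\nabla V)$, with
$J(q,\mathtt P)$ skew-symmetric and linear in $\mathtt P$. The matrix
$C:=\Psi^{-\top}\big(\frac{d}{dt}\Psi^{-1}-J\Psi^{-1}\big)$ satisfies \eqref{C},
and for every signal $f$,
\[
\Psi^{-\top}\Big[\frac{d}{dt}(\Psi^{-1}f)-J\Psi^{-1}f\Big]=M\dot f+Cf .
\]
Taking $q=q_d$ and $f=\dot q_d$ shows that \eqref{law} is the law
\cite[(28), (32)]{VBS}. Taking $f=v$ along the actual motion shows that the error
system \cite[(18)]{VBS}, under the feedback $-\sigma(z)$, is \eqref{err} with
$h=0$. Taking $f=\dot q_d$ along the actual motion shows that the desired
dynamics \cite[(12)--(13)]{VBS} say precisely that $h=0$. They are thus a
constraint on the motion, which a prescribed $q_d$ need not satisfy.
\end{remark}

\subsection{A decay estimate}

In the next lemma, $M$, $C$, and $h$ are treated as signals, so they may depend
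on the solution in any way.

\begin{lemma}\label{lem}
Fix the gains, either choice of $\sigma$, and $b,\ell>0$. There exist
$\delta,\kappa,\lambda>0$, depending only on these data, with the following
property. Suppose that \eqref{err} holds on $[t_0,t_1)$ with $M$ positive
definite, that $H(t_0)\le b$, and that
\begin{equation}\label{hyp}
\|M\|,\ \|M^{-1}\|,\ \|C\|\le\ell\quad\text{and}\quad|h|\le\delta|\xi|
\qquad\text{whenever }H\le4b .
\end{equation}
Then $|\xi(t)|\le\kappa e^{-\lambda(t-t_0)}|\xi(t_0)|$ on $[t_0,t_1)$.
\end{lemma}

\begin{proof}
While $H\le4b$, the vector $z$ stays in a fixed ball about $0$, on which
$D:=\nabla^2\Phi$ lies between two positive multiples of the identity. By
Taylor's formula, $|\sigma(z)|^2$ and $\Phi(z)$ are comparable to $|z|^2$ there.
Hence $H$, $|\xi|^2$, and
\[
\rho^2:=|w|^2+|v|^2+|x_c|^2
\]
are bounded by fixed multiples of one another. From \eqref{err},
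\[
\dot H=-w^\top R_cw-v^\top h,\qquad
\dot w=Dv-(D+K_c)R_cw,\qquad
\frac{d}{dt}(Mv)=K_cx_c-w+C^\top v-h .
\]
For $\delta\le1$, \eqref{err} also bounds $|\dot v|$ by a fixed multiple of
$\rho$. So there are $a,c>0$, independent of $\delta\le1$, such that
\begin{align*}
\dot H&\le-2a|w|^2+c\delta\rho^2,\\
-\tfrac{d}{dt}(w^\top v)&\le-2a|v|^2+c|w|\rho,\\
-\tfrac{d}{dt}(x_c^\top Mv)&\le-2a|x_c|^2+c(|w|+|v|)\rho+c\delta\rho^2 .
\end{align*}
For $0<\varepsilon\le1$, take $\delta:=\varepsilon^4$ and
\begin{equation}\label{W}
W:=H-\varepsilon^2w^\top v-\varepsilon^3x_c^\top Mv .
\end{equation}
Add the three inequalities with weights $1,\varepsilon^2,\varepsilon^3$. Then use
$2c\varepsilon^2\rho s\le as^2+c^2\varepsilon^4\rho^2/a$ for $s=|w|$ and for
$s=\varepsilon|v|$. This gives
\begin{align*}
\dot W&\le-2a\big(|w|^2+\varepsilon^2|v|^2+\varepsilon^3|x_c|^2\big)
+2c\varepsilon^2\rho\,(|w|+\varepsilon|v|)+2c\varepsilon^4\rho^2\\
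&\le-\varepsilon^3\big[a-2(c+c^2/a)\varepsilon\big]\rho^2 .
\end{align*}
Fix $\varepsilon$ so small that the bracket is positive and $|W-H|\le H/2$. Then
$\dot W\le-2\lambda W$ for a fixed $\lambda>0$. As long as $H\le4b$, it follows
that
\[
H(t)\le3e^{-2\lambda(t-t_0)}H(t_0)\le3b .
\]
Thus $H$ never reaches $4b$, and the bound holds on all of $[t_0,t_1)$. Since $H$
is comparable to $|\xi|^2$, the lemma follows.
\end{proof}

\subsection{The error system without the residual}

By Remark \ref{rem:gap}, the following statement contains Propositions 1 and 2 of
\cite{VBS}.

\begin{proposition}\label{pro:err}
Consider \eqref{err} with $M=M(q_d+\tilde q)$, $C=C(q_d+\tilde q,\dot q_d+v)$,
and $h=0$, for arbitrary gains and either choice of $\sigma$. For every $B>0$
there exist $\kappa,\lambda>0$, independent of $t_0$, such that
\[
|\xi(t_0)|\le B\quad\Longrightarrow\quad
|\xi(t)|\le\kappa e^{-\lambda(t-t_0)}|\xi(t_0)|\quad\text{for all }t\ge t_0 .
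\]
In particular, the origin is globally uniformly asymptotically stable.
\end{proposition}

\begin{proof}
Since $q_d$ is bounded, $|\xi(t_0)|\le B$ gives $H(t_0)\le b$ with $b$
independent of $t_0$. The inequality $H\le4b$ bounds $z$ and $x_c$, hence $q$,
hence $M$ and $M^{-1}$, hence $v$, and hence $C$. So \eqref{hyp} holds for some
$\ell$, and Lemma \ref{lem} applies. The solution is then bounded, so it exists
for all $t\ge t_0$.
\end{proof}

\begin{remark}
Consequently, the conclusion of \cite[Proposition 3]{VBS} holds for every motion
along which the desired dynamics of \cite{VBS} are satisfied. It holds for all
gains and all initial conditions if $q_d$ is constant, or if $M$ is constant
(take $C=0$), because then $h=0$.
\end{remark}

\subsection{Tracking under a gain condition}

We return to the true closed loop and the saturated law. Given base gains
$(\alpha,\beta,K_c,R_c)$ and $\mu,\nu\ge1$, consider the scaled gains and the
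scaled error
\begin{equation}\label{scale}
\big(\mu^2\alpha/\nu,\ \nu\beta,\ \mu^2K_c,\ R_c/\mu\big),\qquad
\hat\xi=(\hat q,\hat v,\hat x_c):=\nu\,(\tilde q,\ v/\mu,\ x_c).
\end{equation}

\begin{proposition}\label{pro:semi}
Fix the plant, the base gains, and $B>0$. There exist $\eta,\kappa,\lambda>0$
such that the following holds for all $\mu,\nu\ge1$ and all references with
\begin{equation}\label{slow}
|q_d|\le B,\qquad|\dot q_d|\le\eta\mu,\qquad|\ddot q_d|\le(\eta\mu)^2 .
\end{equation}
Every solution of \eqref{plant}, \eqref{law} with the gains \eqref{scale} and
$|\hat\xi(t_0)|\le B$ satisfies
\[
|\hat\xi(t)|\le\kappa e^{-\lambda\mu(t-t_0)}|\hat\xi(t_0)|
\quad\text{for all }t\ge t_0 .
\]
\end{proposition}

\begin{proof}
In the time variable $\mu t$, the vector $\hat\xi$ solves \eqref{err} with the
base gains and with $M$, $C$, $h$ replaced by
\[
M(q),\qquad C(q,\dot q_d/\mu+\hat v/\nu),\qquad \hat h:=\nu h/\mu^2,
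\qquad\text{where }q=q_d+\hat q/\nu .
\]
Let $\eta\le1$. Then $|\dot q_d/\mu|\le1$ and $1/\nu\le1$, so the proof of
Proposition \ref{pro:err} supplies $b$, $\ell$, and a ball containing $q_d$ and
$q$ while the scaled energy is at most $4b$. None of these depends on $\eta$,
$\mu$, $\nu$, or $q_d$. On that ball, \eqref{h} gives, for a fixed $c$,
\[
|h|\le c\big(|\ddot q_d|+|\dot q_d|^2\big)|\tilde q|+c|\dot q_d||v|,
\qquad\text{so}\qquad
|\hat h|\le2c\eta^2|\hat q|+c\eta|\hat v|\le3c\eta|\hat\xi| .
\]
Choose $\eta$ with $3c\eta\le\delta$ and apply Lemma \ref{lem}.
\end{proof}

\begin{remark}
With $\mu=\nu=1$, arbitrary gains track sufficiently slow references from a given
bounded set. With $\nu=1$ and $\mu$ large, any reference is tracked from a given
bounded set, at the cost of a higher saturation level. With $\nu=\mu^2$ and $\mu$
large, any reference is tracked locally and the saturation level is unchanged.
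\end{remark}

\subsection{Global tracking with a start-up phase}

To obtain convergence from every initial condition, we first regulate the arm to
the origin and then lead it onto $q_d$. Fix a smooth $\chi:\rea\to[0,1]$ that
equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has
$\int_0^1\chi=\frac12$. For $T,L\ge1$, let
\begin{equation}\label{r}
r(t):=\chi\Big(\frac{t-T}{L}\Big)\,q_d(\phi(t)),\qquad
\phi(t):=T+\frac{3L}{2}+\int_T^t\chi\Big(\frac{s-T}{L}-1\Big)\,ds .
\end{equation}
Then $r=0$ for $t\le T$, and $r=q_d$ for $t\ge T+2L$. Given $\gamma>0$, let $T$
be the first time $T\ge1$ such that
\begin{equation}\label{test}
|q|+|x_c|\le\gamma\quad\text{throughout }[T-1,T].
\end{equation}
This rule is causal and complies with \textbf{O1}.

\begin{proposition}\label{pro:global}
Fix the plant, the reference $q_d$, and the gains $(\alpha,\beta,K_c,R_c)$. There
exist $L,\mu\ge1$ and $\gamma>0$ with the following property. Apply \eqref{law}
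with $r$ in place of $q_d$ and with the gains
$(\alpha/2,\mu^2\beta,\mu^2K_c,R_c/\mu)$. Then, for every initial condition at
$t=0$, the time $T$ is finite, the input obeys the bound \eqref{U}, and $q-q_d$,
$\dot q-\dot q_d$, and $x_c$ tend to zero.
\end{proposition}

\begin{proof}
\emph{Choice of $L$.} For $t\le T+L$, $\phi$ is constant and
$\tau[r]=O(L^{-2})$. For $t\ge T+L$,
\[
\tau[r]=\dot\phi^2\,\tau[q_d](\phi)+\ddot\phi\,M(r)\dot q_d(\phi),
\qquad 0\le\dot\phi\le1,\qquad\ddot\phi=O(L^{-1}).
\]
These estimates are uniform in $T$. Fix $L$ so large that
$|\tau_i[r]|\le\sup_t|\tau_i[q_d]|+\alpha_i/2$ for all $i$. Then \eqref{U} holds.

\emph{Choice of $\mu$.} Take $\eta$ from Proposition \ref{pro:semi} for the base
gains $(\alpha/2,\beta,K_c,R_c)$ and $B:=\max\{2,\sup|q_d|\}$. The derivatives
$\dot r,\ddot r$ are bounded uniformly in $T$, so we can fix $\mu\ge1$ such that
$r$ satisfies \eqref{slow} for every $T$. The gains in the statement are those of
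\eqref{scale} with $\nu=\mu^2$.

\emph{Choice of $\gamma$.} Up to time $T$ we have
$M\ddot q=-C\dot q-\sigma(z)$ with $\sigma$ bounded. Hence there is $k\ge\mu^2$
such that $|\ddot q|\le k|\dot q|^2$ whenever $t\le T$, $|q|\le1$, and
$|\dot q|\ge1/(2\mu)$. Set $\gamma:=1/(25k)$.

\emph{Convergence.} While $r=0$ the residual vanishes, so Proposition
\ref{pro:err} shows that $T$ is finite. Suppose that $N:=|\dot q(T)|>1/\mu$. At
times in $[T-1,T]$ where $|\dot q-\dot q(T)|\le N/2$, we have $|\ddot q|<3kN^2$.
Therefore $|\dot q-\dot q(T)|\le N/2$ on all of $[T-\Delta,T]$, where
$\Delta:=1/(6kN)<1$. It follows that
\[
|q(T)-q(T-\Delta)|\ge\frac{N\Delta}{2}=\frac1{12k}>2\gamma,
\]
contrary to \eqref{test}. Thus $\mu|\dot q(T)|\le1$. Since $r(T)=\dot r(T)=0$, we
get $|\hat\xi(T)|\le\mu^2\gamma+1\le B$. Proposition \ref{pro:semi} now applies
from $t_0=T$, and $r=q_d$ after time $T+2L$.
\end{proof}

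\begin{remark}
After time $T+2L$ the controller is exactly \eqref{law}, with the retuned gains,
and the errors decay exponentially. Proposition \ref{pro:global} asserts
convergence only. It does not assert Lyapunov stability across the start-up
phase, which first moves the arm to the origin.
\end{remark}

\section{Counterexamples to unrestricted tracking}\label{sec:ex}

Let $n=3$, write $q=(q_1,y)$ with $y\in\rea^2$, and take $V=0$ and
$M=\operatorname{diag}\{1,m(q),m(q)\}$. Then
\begin{equation}\label{tauex}
\tau[q]=\Big(\ddot q_1-\tfrac12|\dot y|^2\partial_1m,\ \
\tfrac{d}{dt}(m\dot y)-\tfrac12|\dot y|^2\nabla_ym\Big).
\end{equation}
Put $y_d(t):=(\cos\omega t,\sin\omega t)$ and $e_1:=(1,0,0)$. Both functions $m$
below are smooth and lie between positive constants. The examples satisfy
Assumptions \ref{a1} and \ref{a2} and the assumptions of \cite{VBS}. The
references are feasible because the plant is fully actuated.

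\begin{proposition}\label{pro:false}
In each of the following cases, the closed loop \eqref{plant}, \eqref{law} has a
solution on which $q-q_d$ is a nonzero constant.
\begin{itemize}
\item[\textbf{(i)}] $m=2-\cos q_1$, the gains are arbitrary, and
$q_d=(-\theta,y_d)$ for suitable $\theta,\omega>0$ that depend on the gains.
\item[\textbf{(ii)}] $m=\exp\big(\sin(q_1^4)+\sin(1-|y|^2)\big)$, $q_d=(0,y_d)$
with any $\omega>0$, and the gains are arbitrary with $K_c$ diagonal.
\end{itemize}
In particular, Proposition 3 of \cite{VBS} is false as stated.
\end{proposition}

\begin{proof}
For $\zeta>0$, let $s:=\alpha_1\tanh(\beta_1\zeta)$ and take the constant vectors
\[
x_c:=-sK_c^{-1}e_1,\qquad\tilde q:=\zeta e_1+sK_c^{-1}e_1 .
\]
Then $\tilde q_1>0$, $z=\zeta e_1$, $\sigma(z)=se_1$, and $w=0$. The controller
equation therefore holds, and $q=q_d+\tilde q$ solves the plant equation exactly
when
\begin{equation}\label{bal}
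\tau[q]-\tau[q_d]=-se_1 .
\end{equation}

For \textbf{(i)}, take $\zeta$ so small that $\theta:=\tilde q_1/2<\pi$. Then
$q_1=\theta$. Since $m$ is even in $q_1$ and independent of $y$, \eqref{tauex}
gives
\[
\tau[q]=\big(-\tfrac12\omega^2\sin\theta,\ (2-\cos\theta)\ddot y_d\big),\qquad
\tau[q_d]=\big(\tfrac12\omega^2\sin\theta,\ (2-\cos\theta)\ddot y_d\big).
\]
So \eqref{bal} holds with $\omega^2:=s/\sin\theta$.

For \textbf{(ii)}, we have $q=(\theta,y_d)$ with $\theta:=\zeta+s/(K_c)_{11}$. On
the circle $|y|=1$ we have $\nabla_ym=-2my$, so the last two entries of
\eqref{tauex} vanish. Hence
\[
\tau[q]=-F(\theta)e_1,\qquad\tau[q_d]=0,\qquad
F(\theta):=2\omega^2\theta^3\cos(\theta^4)\,e^{\sin(\theta^4)} .
\]
For small $\zeta>0$, $F(\theta)=O(\zeta^3)$ is less than $s$. As $\zeta$
increases, $\theta$ takes every positive value, and $F(\theta)>\alpha_1>s$ when
$\theta^4$ is a large multiple of $2\pi$. By continuity, $F(\theta)=s$ for some
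$\zeta>0$, which is \eqref{bal}.
\end{proof}

\begin{remark}
In both examples the feedback is balanced by an uncompensated centrifugal force.
In \textbf{(i)}, the error tends to zero with $\zeta$ while $\omega$ stays
bounded, so the restriction on $\dot q_d,\ddot q_d$ in \eqref{slow} cannot be
dropped, even for small initial errors. In \textbf{(ii)}, neither slowing the
reference nor retuning with diagonal $K_c$ makes \eqref{law} globally convergent.
Thus the start-up phase cannot be dropped from Proposition \ref{pro:global}.
\end{remark}

\section{Concluding remarks and future work}\label{sec:con}

The function \eqref{W} proves the two stability results of \cite{VBS} at once,
and it tolerates a small residual. The unrestricted tracking theorem of
\cite{VBS} fails because the residual is in general not zero. That theorem is
true for constant inertia and for constant references. Otherwise, tracking holds
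from bounded sets under \eqref{slow}, and from all initial conditions, within the
original input bound, after retuning and a start-up phase.

Our constants come from bounds on compact sets and have not been optimized, so
practical tuning rules remain to be worked out. We also leave open whether
\eqref{law} alone can be tuned to track globally when $M$, $M^{-1}$, and the
derivatives of $M$ are all bounded. Example \textbf{(ii)} does not decide this,
because its inertia has an unbounded derivative.

\begin{thebibliography}{99}

\bibitem{ROS} J.~G. Romero, R.~Ortega, and I.~Sarras, ``A globally exponentially
stable tracking controller for mechanical systems using position feedback,''
\emph{IEEE Trans. Automat. Control}, vol.~60, no.~3, pp.~818--823, 2015.

\bibitem{DS} D.~A. Dirksz and J.~M.~A. Scherpen, ``On tracking control of
rigid-joint robots with only position measurements,'' \emph{IEEE Trans. Control
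Syst. Technol.}, vol.~21, no.~4, pp.~1510--1513, 2013.

\bibitem{LN} A.~Lor\'ia and H.~Nijmeijer, ``Bounded output feedback tracking
control of fully actuated Euler--Lagrange systems,'' \emph{Systems Control
Lett.}, vol.~33, no.~3, pp.~151--161, 1998.

\bibitem{ZAS} A.~Zavala-R\'io, E.~Agui\~naga-Ruiz, and V.~Santib\'a\~nez,
``Global trajectory tracking through output feedback for robot manipulators with
bounded inputs,'' \emph{Asian J. Control}, vol.~13, pp.~430--438, 2011.

\bibitem{JBYS} N.~Javanmardi, P.~Borja, M.~J. Yazdanpanah, and J.~M.~A. Scherpen,
``Robust trajectory tracking for underactuated mechanical systems without
velocity measurements,'' arXiv:2304.09910, 2023.

\bibitem{VBS} J.~van der Veen, P.~Borja, and J.~M.~A. Scherpen, ``Trajectory
tracking for robotic arms with input saturation and only position
measurements,'' arXiv:2010.11712, 2020.

\bibitem{WBS} T.~C. Wesselink, P.~Borja, and J.~M.~A. Scherpen, ``Saturated
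control without velocity measurements for planar robots with flexible joints,''
in \emph{Proc. 58th IEEE Conf. Decision and Control}, pp.~7093--7098, 2019.

\bibitem{KOD} D.~E. Koditschek, ``Strict global Lyapunov functions for mechanical
systems,'' in \emph{Proc. American Control Conf.}, 1988.

\bibitem{WB} J.~T. Wen and D.~S. Bayard, ``New class of control laws for robotic
manipulators. Part 1: Non-adaptive case,'' \emph{Int. J. Control}, vol.~47, 1988.

\bibitem{MN} F.~Mazenc and D.~Ne\v{s}i\'c, ``Lyapunov functions for time-varying
systems satisfying generalized conditions of Matrosov theorem,'' \emph{Math.
Control Signals Systems}, vol.~19, 2007.

\bibitem{LOR} A.~Lor\'ia, ``Observer-less output feedback global tracking control
of lossless Lagrangian systems,'' arXiv:1307.4659, 2013.

\bibitem{CBMS} C.~Chan-Zheng, P.~Borja, N.~Monshizadeh, and J.~M.~A. Scherpen,
``Exponential stability and tuning for a class of mechanical systems,''
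arXiv:2011.14543, 2020.

\bibitem{SK} V.~Santib\'a\~nez and R.~Kelly, ``PD control with feedforward
compensation for robot manipulators: analysis and experimentation,''
\emph{Robotica}, vol.~19, 2001.

\bibitem{HOL} J.~M. Hollerbach, ``Dynamic scaling of manipulator trajectories,''
\emph{ASME J. Dyn. Syst. Meas. Control}, vol.~106, 1984.

\bibitem{PT} C.~Prieur and A.~R. Teel, ``Uniting local and global output feedback
controllers,'' \emph{IEEE Trans. Automat. Control}, vol.~56, 2011.

\bibitem{HAR} P.~Hartman, \emph{Ordinary Differential Equations}. Wiley, 1964.

\end{thebibliography}

\end{document}
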